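# Which Functional Dependencies Survive Discretization?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Functional dependency discovery (FDD) works on nominal data, so mixed-type tables are usually discretized first. For one discrete target, this is harmless in the limit of fine bins. In a table, however, an attribute can be the target of one dependency and help explain another. We determine when a single discretization per attribute can preserve all dependencies at once, for every set of dependencies and every choice of nominal attributes.

Interval bins suffice for all distributions exactly when the dependencies have no cycle. Arbitrary quantizers suffice exactly when they have no strong cycle, a mixed-type version of the condition that defines lower bounded lattices. Given any cycle, we construct a distribution on which all sufficiently fine binnings leave almost no rows consistent with the dependencies, and give some exact dependency a fraction of information near 0. Ordinary data is affected too. For any nondegenerate smooth equation among $k\ge3$ continuous variables, fine quantizers of any shape retain at most a fraction $\sqrt{e/k}$ of the rows, which is optimal up to a constant factor.

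**KEYWORDS:** functional dependency discovery, mixed data, discretization, conditional entropy

## 1 INTRODUCTION

Tables from science and business mix nominal and continuous attributes, and these are often tied by exact relationships. Net price and tax add up to the gross price, and the pressure, volume and temperature of a gas satisfy an equation of state. **Functional dependency discovery (FDD)** aims to find such relationships without a model for their form. Its scores are made for nominal data [16, 17], so continuous attributes are commonly discretized first. Mandros, Kaltenpoth, Boley and Vreeken [18] asked when this step is consistent. They showed that mutual information is recovered along ever finer quantizations, and built on this an FDD method for one discrete target.

Formally, the dependency $S\to a$ holds if $X_a=f(X_S)$ almost surely for some measurable $f$. Discretization replaces each $X_a$ by a finite-valued function $q_a$ of it. We want arbitrarily fine quantizers for which $H(q_a\mid q_S)$ is small whenever $S\to a$ holds.

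For one dependency this is easy: fix $q_a$ and quantize $S$ much more finely. For net, tax and gross price, that recipe asks each attribute to be finer than the other two. A cleverer choice might still work, since cells need not be intervals and can be tailored to the distribution. Convergence of mutual information does not decide the matter, because the mutual information is infinite. This leaves a basic question: when can FDD on mixed data be reduced to FDD on one nominal table?

We make three contributions. First, we answer this question with two exact characterizations, one for interval bins and one for arbitrary quantizers (Sec. 3). Second, we supply the main tool behind them. For any set of dependencies we construct a distribution on which the recipe above is forced, so that an explaining attribute needs many times more bits than the attribute it explains (Sec. 4). Third, we prove a universal bound for smooth equations (Sec. 5). Notation is in Sec. 2, and Sec. 6–8 contain related work, discussion and conclusions.

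## 2 PRELIMINARIES

Let $\mathcal I$ be a finite set of attributes. Attribute $a$ is a real random variable $X_a$, and $X_S=(X_a)_{a\in S}$. We identify $a$ with $\{a\}$ and take logarithms to base 2. The **fraction of information** is $F(U;W)=I(U;W)/H(W)$.

A **schema** $(\Sigma,\mathcal N)$ consists of a set $\Sigma$ of rules $T\to c$ with $\emptyset\ne T\subseteq\mathcal I$ and $c\in\mathcal I$, and a set $\mathcal N$ of nominal attributes. A distribution **obeys** the schema if all rules hold and each attribute in $\mathcal N$ takes finitely many values. The other attributes are unrestricted.

A set is **closed** if, for each rule $T\to c$, it contains $c$ whenever it contains $T$. The smallest closed superset of $S$ is $S^+$, and $\Sigma$ implies $S\to a$ exactly when $a\in S^+$ [4]. Attributes in $\mathcal N^+$ also have finite range, so we assume that $\mathcal N$ is closed. We put
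$$a^-=\{c\in a^+ : a\notin c^+\}.$$
If $M$ is closed and $a\notin M$, then $M\cap a^+\subseteq a^-$.

A **quantization** $Q$ assigns to each attribute a Borel map $q_a$ with finite range. We also write $q_a$ for $q_a(X_a)$, and $q_S=(q_a)_{a\in S}$. It is a **binning** if all its cells are intervals.

A sequence $Q^t$ is **converging** if $H(\phi(X_a)\mid q_a^t)\to0$ for every $a$ and every Borel $\phi$ with finite range. This includes the converging strategies of [18]. It also includes the dyadic binnings $\phi_t$, which cut at the multiples of $2^{-t}$ in $[-t,t]$. By martingale convergence, every converging sequence and every finite-valued $W$ satisfy
$$H(W\mid q_S^t)\to H(W\mid X_S). \tag{1}$$

We measure the effect of $Q$ in two ways. Its **loss** is
$$\operatorname{loss}(Q)=\sum_{(T\to c)\in\Sigma}H(q_c\mid q_T).$$
Call a set $G$ of label tuples consistent if, for every rule $T\to c$, tuples of $G$ that agree on $T$ agree on $c$. Such a set satisfies all implied dependencies too. The **retention** $\operatorname{ret}(Q)$ is the largest value of $\Pr(q_{\mathcal I}\in G)$ over consistent $G$. Thus $1-\operatorname{ret}(Q)$ is the fraction of rows that must be deleted, the population form of the $g_3$ error [16].

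Predicting $q_c$ by its most likely value given $q_T$ errs with probability at most $H(q_c\mid q_T)$. This and the chain rule give
$$1-\operatorname{ret}(Q)\le\operatorname{loss}(Q),\qquad H(q_a\mid q_S)\le\operatorname{loss}(Q)\quad\text{for }a\in S^+. \tag{2}$$
If $S\to a$ does not hold, then (1) with a suitable $W=\phi(X_a)$ gives $\liminf H(q_a^t\mid q_S^t)>0$. Converging sequences therefore never create dependencies in the limit. The issue is whether they destroy them.

## 3 CONSISTENCY OF DISCRETIZING A WHOLE TABLE

In this section we state the two characterizations and prove their positive halves. Both rest on the following relation.

**Definition 3.1.** For distinct attributes $a,b$, a **witness** for $(a,b)$ is a closed set $M\supseteq\mathcal N$ with $a\notin M$ and $a\in(M\cup b)^+$. In particular, $b\notin M$. We say that $a$ **relies on** $b$ if a witness exists. It relies on $b$ **strongly** if, in addition, $a\notin b^+$ and some witness contains $b^-$. A **(strong) cycle** is a sequence $a_1,\dots,a_k,a_{k+1}=a_1$ in which each attribute relies (strongly) on the next.

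Here are some examples. Attributes are unrestricted unless stated otherwise.

| Rules | Cycle | Strong cycle |
|---|---|---|
| all right-hand sides nominal, as in the method of [18] | no | no |
| $ab\to c$ | no | no |
| $a\to b,\ a\to c,\ bc\to a$ (a record and its two fields) | yes | no |
| $ab\to c,\ ac\to b$, with $a$ nominal or not (currency, local price, euro price) | yes | yes |

**Theorem 3.2 (binnings).** *If a schema has no cycle, then every distribution obeying it has a converging sequence of binnings with $\operatorname{loss}\to0$.*

*If it has a cycle, then some distribution obeying it has $\operatorname{ret}\to0$ and $\operatorname{loss}\to\infty$ along every converging sequence of binnings. Moreover, the least value of $F(q_S;q_a)$ over implied dependencies $S\to a$ with nonconstant $X_a$ tends to $0$.*

**Theorem 3.3 (arbitrary quantizations).** *If a schema has no strong cycle, then every distribution obeying it has a converging sequence of quantizations with $\operatorname{loss}\to0$.*

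*If it has a strong cycle, then some distribution obeying it has $\limsup\operatorname{ret}<1$ along every converging sequence of quantizations. If also $\mathcal N=\emptyset$, the distribution can be chosen so that always $\operatorname{ret}\to0$ and $\operatorname{loss}\to\infty$.*

By (2), each characterization is the same whether one asks for vanishing loss or for full retention. The positive halves use an explicit family. Given resolutions $(t_c)_{c\in\mathcal I}$, let
$$r_c=\phi_{t_c}(X_c),\qquad q_a=(r_c)_{c\in a^\downarrow}. \tag{3}$$
For binnings we set $S^\downarrow=S$. For arbitrary quantizations we set $S^\downarrow=\bigcup_{b\in S}b^+$, so that each attribute is labeled with the bins of all attributes it determines. In both cases $q_a$ is almost surely a function of $X_a$.

**Lemma 3.4.** *If there is no cycle, respectively no strong cycle, then every distribution obeying the schema has a sequence of the form (3) with $\min_c t_c\to\infty$ and $\operatorname{loss}\to0$.*

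*Proof.* In the second case, read "relies" as "relies strongly". We claim that for $c\in S^+\setminus S^\downarrow$ there is a set $S'\subseteq S^\downarrow$ such that $c\in(S'\cup\mathcal N)^+$ and $c$ relies on every $b\in S'$.

In the first case, take a minimal $S'$ with $c\in(S'\cup\mathcal N)^+$. Then $((S'\setminus b)\cup\mathcal N)^+$ is a witness. In the second case, take such an $S'$ that minimizes $\sum_{b\in S'}|\mathcal I|^{|b^+|}$. Replacing $b$ by $b^-$ lowers this sum, so $((S'\setminus b)\cup b^-\cup\mathcal N)^+$ omits $c$ and is a witness. Also $c\notin b^+$, because $b^+\subseteq S^\downarrow$.

Order the attributes so that $c$ precedes $b$ whenever $c$ relies on $b$. Given $t$, choose resolutions $t_c\ge t$ in this order. Once $t_c$ is fixed, (1) gives $H(r_c\mid r_{S'},X_{\mathcal N})\le1/t$ for each of the finitely many sets $S'$ above, provided that all later resolutions are large enough. We impose this and continue. In the end, for every $a\in S^+$,
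$$H(q_a\mid q_S,X_{\mathcal N})\le|\mathcal I|/t.$$
Since $q_a$ is a function of $X_S$, dropping $X_{\mathcal N}$ from the condition adds
$$I(q_a;X_{\mathcal N}\mid q_S)\le H(X_{\mathcal N}\mid q_S)-H(X_{\mathcal N}\mid X_S),$$
which tends to 0 by (1). □

Given the schema, the resolutions can be chosen from $n$ i.i.d. samples. Among the choices with at most $\sqrt n$ joint bins, minimize the plug-in loss plus $1/\min_c t_c$. There are $O(\log^{|\mathcal I|}n)$ candidates. By the standard bias and concentration bounds for plug-in entropy [20], their estimation errors vanish uniformly almost surely. Lemma 3.4 then shows that the selected sequence is converging and has vanishing loss.

## 4 DISTRIBUTIONS THAT RESIST DISCRETIZATION

We now prove the negative halves. Until Sec. 4.4, let $\mathcal N=\emptyset$.

### 4.1 Construction

Each attribute owns an infinite sequence of bits, generated in layers $s=1,2,\dots$. In every layer, each attribute receives one **fresh** uniform bit. For $s\ge2$, we also create a **sharing** for each rule $T\to c$ and each bit $w$ that $c$ owns in layer $s-1$. In it, every $b\in T$ receives a share $(x_b,y_b)\in\mathbb F_2\times\mathbb F_2^s$. The shares are uniform subject to
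$$\sum_{b\in T}x_b+\sum_{\{b,b'\}\subseteq T,\ b\ne b'}\langle y_b,y_{b'}\rangle=w. \tag{4}$$
Given the earlier layers, the fresh bits and sharings of a layer are independent. Let $X_a\in[0,1]$ be the number whose binary expansion lists the bits of $a$, layer by layer and share by share. Almost surely it determines these bits. Call the resulting distribution $\mu$. By (4), it obeys $\Sigma$.

Write $Z_S^s$ for the bits of layer $s$ owned by $S$, and $Z^{<s}$ for all earlier layers. Let $\ell_s(S)$ be the number of bits in $Z_S^s$ minus the number of sharings of layer $s$ with $T\subseteq S$.

In a sharing, the shares of a proper subset of $T$ are uniform and independent of $w$. A closed set that contains $T$ also owns $w$. This gives two properties of $\mu$.

**(P1)** Given $Z^{<s}$ and $Z_D^s$, the vector $Z_S^s$ is uniform on a set of $2^{\ell_s(S\cup D)-\ell_s(D)}$ values. If $S\cup D$ is closed, this set depends only on bits owned by $S\cup D$.

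**(P2)** If $M$ is closed, the law of $Z_M^s$ given $Z^{<s}$ depends only on the earlier bits of $M$. Hence, given $Z^{<s}$ and $Z_M^s$, layer $s$ is independent of $X_M$. In particular, the fresh bits of attributes outside $M$ are independent of $X_M$.

By (P2), the dependencies of $\mu$ are exactly those implied by $\Sigma$.

To handle deleted rows, we work under $\nu=\mu(\cdot\mid E)$ for an event $E$, and put $\Delta=\log(1/\mu(E))=\mathrm{KL}(\nu\|\mu)$. In the rest of this section, entropies refer to $\nu$ unless marked otherwise. For finite-valued $W$, the chain rule for divergence gives
$$H(W\mid Y)\ge\mathbb E_\nu[-\log\mu(W\mid Y)]-\Delta. \tag{5}$$
We fix $\varepsilon\in(0,1/2)$ and write $c_\varepsilon$ for constants that depend only on $\varepsilon$ and $\Sigma$.

### 4.2 Binnings

For a binning, let $2^{-\lambda_c}$ be the length, within $[0,1]$, of the bin containing $X_c$. Define the **resolution** of $c$ as $\rho_c=\mathbb E_\nu\lambda_c$. By Gibbs' inequality, $H(q_c)\le\rho_c$.

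**Lemma 4.1.** *If $M$ is a witness for $(a,b)$, then every binning satisfies*
$$H(q_a\mid q_b,q_M)\ge(1-\varepsilon)\rho_a-\varepsilon\rho_b-3\Delta-c_\varepsilon. \tag{6}$$

*Proof.* Condition $\mu$ on $X_M$ and reveal the layers in order. By (P2), any $j$ bits that lie in one sharing and are owned outside $M$ take prescribed values with probability at most $2^{1-j}$. Fresh bits outside $M$ remain uniform. Since share lengths tend to infinity, the first $i$ bits of an attribute meet at most $\varepsilon i+c_\varepsilon$ shares. Prescribed prefixes of $X_a$ and $X_b$, of lengths $i$ and $i'$, thus have conditional probability at most $2^{-(1-\varepsilon)(i+i')+c_\varepsilon}$.

An interval of length $2^{-\lambda}$ is covered by two dyadic intervals of length $2^{-\lfloor\lambda\rfloor}$. Hence $\mu(q_a,q_b\mid X_M)\le2^{-(1-\varepsilon)(\lambda_a+\lambda_b)+c_\varepsilon}$, and (5) gives
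$$H(q_a,q_b\mid X_M)\ge(1-\varepsilon)(\rho_a+\rho_b)-\Delta-c_\varepsilon.$$
Subtract $H(q_b\mid X_M)\le\rho_b$, and use that $q_M$ is a function of $X_M$. □

Lemma 4.1 says that $b$ needs about $1/\varepsilon$ times as many bits as $a$ if the dependency $M\cup b\to a$ is to survive.

### 4.3 Arbitrary quantizations

We next prove (6) for quantizers that may combine their bits in any way. Assume for now that $E$ and all $q_c$ depend only on the first $m$ layers. No constant will depend on $m$. Let $Z_S$ be the bits of $S$ in these layers, and let $\ell(S)=\sum_{s\le m}\ell_s(S)$. For closed sets $C\subseteq A$,
$$\ell(A)-\ell(C)-\Delta\le H(Z_A\mid Z_C)\le\ell(A)-\ell(C). \tag{7}$$
The upper bound follows from (P1). For the lower bound, note that $H(Z_{\mathcal I})=\ell(\mathcal I)-\Delta$, and subtract the upper bounds on $H(Z_C)$ and $H(Z_{\mathcal I}\mid Z_A)$.

For a function $Y$ of $Z_{\mathcal I}$, define the **deficiency**
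$$d_s(S\mid D;Y)=\ell_s(S\cup D)-\ell_s(D)-H(Z_S^s\mid Z_D^s,Z^{<s},Y).$$
It is the average divergence of the conditional law of $Z_S^s$ from the uniform law in (P1). It is nonnegative, it does not decrease when $Y$ is refined, and it satisfies the chain rule
$$d_s(S\cup S'\mid D;Y)=d_s(S\mid D;Y)+d_s(S'\mid S\cup D;Y).$$
If $M$ is closed and $u$ is a function of $Z_{\mathcal I}$, then (7) gives
$$\sum_{s\le m}d_s(\mathcal I\mid M;u,Z_M)=\ell(\mathcal I)-\ell(M)-H(Z_{\mathcal I}\mid u,Z_M)\le H(u\mid Z_M)+\Delta. \tag{8}$$

The inner products in (4) make different shares nearly independent, in the following sense.

**Lemma 4.2.** *There is an $s_\varepsilon$ such that for all $s\ge s_\varepsilon$, all $A,D\subseteq\mathcal I$ and all $Y$,*
$$d_s(A\mid D;Y)\ge(1-\varepsilon)\,d_s(A\mid A\cap D;Y)-\varepsilon\,d_s(D\mid A;Y).$$

The proof is in the Appendix. Summing over the layers gives the next lemma.

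**Lemma 4.3.** *Let $A$ and $M$ be closed, let $D$ satisfy $A\cap D=A\cap M=:C$, and let $u$ be a function of $Z_A$. Then*
$$\sum_{s\le m}d_s(A\mid D;u,Z_M)\ge(1-\varepsilon)H(u\mid Z_C)-\Delta-c_\varepsilon.$$

*Proof.* Replacing $(u,Z_M)$ by $Y=(u,Z_C)$ does not increase the left side. Apply Lemma 4.2 with this $Y$. For $s<s_\varepsilon$, its inequality holds after subtracting $\ell_s(\mathcal I)$ on the right, and these terms form $c_\varepsilon$. It remains to bound two sums. By (7),
$$\sum_s d_s(A\mid C;Y)\ge\ell(A)-\ell(C)-H(Z_A\mid u,Z_C)\ge H(u\mid Z_C).$$
Since $Y$ is a function of $Z_A$, (8) gives
$$\sum_s d_s(D\mid A;Y)\le\sum_s d_s(\mathcal I\mid A;Z_A)\le\Delta.\qquad\square$$

For arbitrary quantizers we define the resolution as $\rho_c=H(q_c\mid Z_{c^-})$. This counts only the information that $q_c$ holds beyond the attributes strictly below $c$.

**Lemma 4.4.** *If $a\notin b^+$ and $M\supseteq b^-$ is a witness for $(a,b)$, then (6) holds with these resolutions.*

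*Proof.* Let $A=a^+$, $B=b^+$ and $u=(q_a,q_b)$. We have $A\cap M\subseteq a^-$, $B\cap M=b^-$ and $H(q_b\mid Z_M)\le\rho_b$. It suffices to bound $H(q_a\mid q_b,Z_M)=H(u\mid Z_M)-H(q_b\mid Z_M)$.

Suppose that $b\notin A$. Then $A\cap B\subseteq b^-\subseteq M$, so $A\cap(M\cup B)=A\cap M$. By (8), the chain rule and two applications of Lemma 4.3,
$$\begin{aligned}H(u\mid Z_M)+\Delta&\ge\sum_s d_s(B\mid M;q_b,Z_M)+\sum_s d_s(A\mid M\cup B;q_a,Z_M)\\&\ge(1-\varepsilon)(\rho_b+\rho_a)-2\Delta-c_\varepsilon.\end{aligned}$$

Suppose instead that $b\in A$. Then $b\in a^-$, and $u$ is a function of $Z_A$. By (8) and Lemma 4.3 with $D=M$,
$$H(u\mid Z_M)+\Delta\ge(1-\varepsilon)H(u\mid Z_{A\cap M})-\Delta-c_\varepsilon.$$
Both $q_b$ and $Z_{A\cap M}$ are functions of $Z_{a^-}$, so
$$H(u\mid Z_{A\cap M})=H(q_b\mid Z_{A\cap M})+H(q_a\mid q_b,Z_{A\cap M})\ge H(q_b\mid Z_M)+\rho_a.$$
In both cases, subtracting $H(q_b\mid Z_M)$ gives (6). □

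### 4.4 Going around a cycle

*Proof of Theorems 3.2 and 3.3.* The positive halves are Lemma 3.4. For the negative halves we first treat $\mathcal N=\emptyset$ and use $\mu$.

Let $Q^t$ be converging. In the case of arbitrary quantizers, replace each $q_a^t$ by a function of finitely many layers with the same range. We can make the two differ so rarely that the retention and all entropies of labels change by $o(1)$, and the sequence still converges.

Take a cycle, respectively a strong cycle, with witnesses $M_i$ for $(a_i,a_{i+1})$ as in Definition 3.1. Put $S_i=M_i\cup a_{i+1}$, so that $S_i\to a_i$ is implied. Summing (6) gives
$$\sum_{i=1}^kH(q_{a_i}\mid q_{S_i})\ge(1-2\varepsilon)\sum_{i=1}^k\rho_{a_i}-k(3\Delta+c_\varepsilon). \tag{9}$$

We claim that the resolutions tend to infinity whenever $\mu(E^t)\ge\eta>0$. Let $a=a_{i+1}$, and let $W$ be the first $j$ fresh bits of $a$. By (P2) and (5), either kind of resolution satisfies
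$$\rho_a\ge H(q_a\mid X_{M_i})\ge H(W\mid X_{M_i})-H(W\mid q_a)\ge j-\log\tfrac1\eta-\tfrac1\eta H_\mu(W\mid q_a).$$
The last term vanishes as $t\to\infty$, and $j$ is arbitrary. This proves the claim.

Suppose that $\operatorname{ret}(Q^t)\ge\eta$ along a subsequence. Let $E^t=\{q^t_{\mathcal I}\in G^t\}$ for an optimal consistent set $G^t$. The left side of (9) is then 0, while the right side tends to infinity. Hence $\operatorname{ret}\to0$.

Taking $E$ to be the whole space, (9) and (2) give $\operatorname{loss}\to\infty$. For binnings we have $\rho_a\ge H(q_a)\to\infty$, so (9) also gives
$$\min_iF(q_{S_i};q_{a_i})\le\frac{\sum_iI(q_{S_i};q_{a_i})}{\sum_iH(q_{a_i})}\le2\varepsilon+o(1),$$
and $\varepsilon$ is arbitrary.

Now let $\mathcal N\ne\emptyset$. For Theorem 3.2, make the nominal attributes constant, drop the rules with nominal right-hand side, and delete $\mathcal N$ from the other rules. Left-hand sides stay nonempty because $\mathcal N$ is closed. The cycle persists with witnesses $M_i\setminus\mathcal N$, so the case above applies. A strong cycle need not persist under this deletion, and Theorem 3.3 requires a further argument, which is in the Appendix. □

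If $\mathcal N=\emptyset$ and no rule has a single attribute on its left side, then every cycle is strong and $\rho_a=H(q_a)$. In that case the fraction of information collapses for arbitrary quantizers as well.

## 5 SMOOTH EQUATIONS

The distribution $\mu$ is built to be hard. We now show that the simplest strong cycles cause a definite failure for all regular distributions.

Let $k\ge3$, and let $g$ be a $C^2$ function on an open subset of $\mathbb R^k$ whose partial derivatives $g_1,\dots,g_k$ do not vanish on the surface $\{g=0\}$. Let $\Sigma_k$ say that each of the $k$ attributes is determined by the others.

**Theorem 5.1.** *Let $X$ have any density on the surface $\{g=0\}$. Then, with respect to $\Sigma_k$, every converging sequence of quantizations satisfies*
$$\limsup\operatorname{ret}\le\beta_k:=\sqrt{\frac{k^{k-2}}{(k-1)^{k-1}}}<\sqrt{\frac ek}.$$

*Proof.* Let $\sigma$ be surface measure divided by $|\nabla g|$. Locally $d\sigma=dx_{-i}/|g_i|$ for each $i$, where $x_{-i}$ omits coordinate $i$. For a Borel product set $E=\prod_jE_j$, let $|E_{-i}|=\prod_{j\ne i}|E_j|$ be the Lebesgue measure of its projection.

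The sharp Young inequality [5] gives $(1_{E_1}*\dots*1_{E_k})(0)\le\beta_k\prod_j|E_j|^{(k-1)/k}$. After rescaling coordinates, this says that for affine $g$,
$$\sigma(E)\le\beta_k\prod_i\big(|E_{-i}|/|g_i|\big)^{1/k}.$$
By the nonlinear Brascamp–Lieb inequality [6, Thm. 2.1], a Brascamp–Lieb inequality on the tangent space of a $C^2$ surface holds on the surface itself up to a factor $1+\varepsilon$, in a small enough neighborhood of the point. Young's inequality is of this type. By continuity of $\nabla g$ and the AM–GM inequality, every point of the surface thus has a neighborhood in which all product sets $E$ and all points $x$ satisfy
$$\sigma(E)\le(1+\varepsilon)\frac{\beta_k}{k}\sum_i\frac{|E_{-i}|}{|g_i(x)|}. \tag{10}$$

Let $\psi\ge0$ be a continuous function on the surface, with compact support $K$, that is within $\varepsilon$ of the density of $X$ in $L^1(\sigma)$. By compactness, for all small $w$, (10) holds whenever the sides of $E$ have diameter at most $w$ and $x\in E\cap K$.

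Fix a binning whose bins have length at most $w$ on the projections of $K$. Intersect each cell of each $q_j^t$ with the bin that carries most of its probability. Since $Q^t$ converges, this discards probability $o(1)$.

A consistent set of tuples now yields a family of product sets $E$. For every $i$, their projections $E_{-i}$ are disjoint, because distinct consistent tuples cannot agree on all coordinates other than $i$. Define
$$\psi_{i,w}(y)=\max\{\psi(x)/|g_i(x)| : x\in K,\ \|x_{-i}-y\|_\infty\le w\},$$
with value 0 if there is no such $x$. Then (10) gives
$$\operatorname{ret}(Q^t)\le\varepsilon+o(1)+\sum_E\int_E\psi\,d\sigma\le\varepsilon+o(1)+(1+\varepsilon)\frac{\beta_k}{k}\sum_i\int\psi_{i,w}(y)\,dy.$$
As $w\downarrow0$, the functions $\psi_{i,w}$ decrease to $\psi_{i,0}$. The area formula gives $\int\psi_{i,0}\le\int\psi\,d\sigma\le1+\varepsilon$. Let $t\to\infty$, then $w\to0$, then $\varepsilon\to0$. □

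For three variables, Theorem 5.1 says that in the limit more than 13% of the rows must be deleted, whatever the equation, the density and the quantizer.

The order $k^{-1/2}$ is optimal. Take bounded variables with $\sum_jX_j=0$, let $q_j=\lfloor X_j/w\rfloor$, and keep the tuples with the most likely value of $\sum_jq_j$. This set is consistent. As $w\to0$, the fractional parts of the $X_j/w$ become pairwise independent and uniform, so the variance of the sum tends to $k/12$. Chebyshev's inequality gives $\liminf\operatorname{ret}\ge1/(3\sqrt k)$.

## 6 RELATED WORK

The closest work is that of Mandros et al. [18]. Marx et al. [19] extend consistency under discretization to conditional mutual information and to variables that are themselves discrete-continuous mixtures. Both work with a joint density with respect to a product measure, which a nontrivial dependency with a continuous right-hand side excludes. Nearest-neighbor estimators [12] avoid discretization but do not produce a nominal table. We know of no earlier characterization of when several dependencies can be preserved together.

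Regarding the combinatorial conditions, for $\mathcal N=\emptyset$ reliance and strong reliance correspond to the $\delta$- and $D$-relations of closure systems [2, 11]. Schemas without cycles are the acyclic Horn theories [14], and those without strong cycles are the lower bounded closure systems. Both classes can be recognized in polynomial time [1, 14].

The absence of $D$-cycles also characterizes sharply transferable semilattices [13]. There, ideals play the part of our $\sigma$-algebras, and Lemma 3.4 is a probabilistic version of the sufficiency argument of that theory. Its counterexamples are abstract semilattices. They do not provide distributions or exclude approximate solutions, which is the task of Sec. 4 and the Appendix.

Regarding techniques, $\mu$ is a probabilistic analogue of an Armstrong relation [4]. Inner products are classical two-source extractors [8] and are used in leakage-resilient storage [9]. The link between hypercontractivity and entropy goes back to Ahlswede and Gács [3], and conditioning on the retained rows follows the change-of-measure approach to strong converses [22]. Free groups, which we use in the Appendix, are a known source of obstructions for finite partitions in ergodic theory [7, 15]. For addition, Theorem 5.1 is related to the unavoidability of carries [10].

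## 7 DISCUSSION

The negative results hold for every converging sequence. They therefore apply to every discretization algorithm whose output converges, however it uses the data. By (1), two resolutions per attribute always suffice: a coarse one when it is a target and a fine one when it explains. This supports discretizing during the search, as in [18], and shows that in general one pre-processing step cannot replace it.

Our results have three limits. First, Theorems 3.2 and 3.3 classify schemas, and a particular distribution with a cyclic schema may still be easy. An example is a monotone bijection under equal-frequency binning. Second, Lemma 3.4 gives no bound on the number of bins. Third, for arbitrary quantizers we treat the fraction of information only in the case noted at the end of Sec. 4. Its normalization can hide a bounded loss. For $\sum_jX_j=0$, equal-width bins give $F\to1$ although the retention stays below $\beta_k$.

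## 8 CONCLUSION

We asked when one discretization per attribute can preserve all functional dependencies of mixed-type data. For interval bins, this is always possible exactly when the schema has no cycle. For arbitrary quantizers, it is always possible exactly when the schema has no strong cycle. For nondegenerate smooth equations in three or more continuous variables, it is never possible. Two open problems are the best constant in Theorem 5.1 and the full classification for the fraction of information under arbitrary quantizers.

## REFERENCES

[1] K. Adaricheva and J. B. Nation. 2014. On implicational bases of closure systems with unique critical sets. *Discrete Appl. Math.* 162, 51–69.

[2] K. Adaricheva, L. Nourine, and S. Vilmin. 2024. Computing the D-base and D-relation in finite closure systems. arXiv:2404.07037.

[3] R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 925–939.

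[4] W. W. Armstrong. 1974. Dependency structures of data base relationships. In *IFIP Congress*. 580–583.

[5] W. Beckner. 1975. Inequalities in Fourier analysis. *Ann. Math.* 102, 159–182.

[6] J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling, and T. C. Flock. 2020. On the nonlinear Brascamp–Lieb inequality. *Duke Math. J.* 169. arXiv:1811.11052.

[7] L. Bowen. 2010. A measure-conjugacy invariant for free group actions. *Ann. Math.* 171, 1387–1400.

[8] B. Chor and O. Goldreich. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 230–261.

[9] F. Davì, S. Dziembowski, and D. Venturi. 2010. Leakage-resilient storage. In *SCN*.

[10] P. Diaconis, X. Shao, and K. Soundararajan. 2014. Carries, group theory, and additive combinatorics. *Amer. Math. Monthly* 121, 674–688.

[11] R. Freese, J. Ježek, and J. B. Nation. 1995. *Free Lattices*. AMS.

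[12] W. Gao, S. Kannan, S. Oh, and P. Viswanath. 2017. Estimating mutual information for discrete-continuous mixtures. In *NIPS*.

[13] H. S. Gaskill, G. Grätzer, and C. R. Platt. 1975. Sharply transferable lattices. *Canad. J. Math.* 27, 1246–1262.

[14] P. L. Hammer and A. Kogan. 1995. Quasi-acyclic propositional Horn knowledge bases: optimal compression. *IEEE Trans. Knowl. Data Eng.* 7, 751–762.

[15] A. S. Kechris and T. Tsankov. 2008. Amenable actions and almost invariant sets. *Proc. AMS* 136, 687–697.

[16] J. Kivinen and H. Mannila. 1995. Approximate inference of functional dependencies from relations. *Theor. Comput. Sci.* 149, 129–149.

[17] P. Mandros, M. Boley, and J. Vreeken. 2017. Discovering reliable approximate functional dependencies. In *KDD*. 355–363.

[18] P. Mandros, D. Kaltenpoth, M. Boley, and J. Vreeken. 2020. Discovering functional dependencies from mixed-type data. In *KDD*.

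[19] A. Marx, L. Yang, and M. van Leeuwen. 2021. Estimating conditional mutual information for discrete-continuous mixtures using multi-dimensional adaptive histograms. In *SDM*. arXiv:2101.05009.

[20] L. Paninski. 2003. Estimation of entropy and mutual information. *Neural Comput.* 15, 1191–1253.

[21] É. Ricard and Q. Xu. 2016. A noncommutative martingale convexity inequality. *Ann. Probab.* 44, 867–882.

[22] H. Tyagi and S. Watanabe. 2020. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* 66, 689–703.

## APPENDIX

### Near independence of shares (Lemma 4.2)

*Proof.* Let $p=1+\varepsilon$. Fix $Z^{<s}$ and $Z^s_{A\cap D}$, and put $U=Z^s_{A\setminus D}$ and $V=Z^s_{D\setminus A}$. We first show that under $\mu$, for large $s$ and all $f,g\ge0$,
$$\mathbb E[f(U)g(V)]\le\|f(U)\|_p\,\|g(V)\|_p. \tag{11}$$
This inequality passes to independent products, by applying it to one factor at a time. It is trivial for a factor in which $U$ and $V$ are independent. So it suffices to treat one sharing whose set $T$ lies in $A\cup D$ and meets both $A\setminus D$ and $D\setminus A$.

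Let $y$ and $y'$ be the sums of the vectors $y_b$ in $U$ and in $V$. By (4), the pair $(U,V)$ has density $1+\kappa$ with respect to the uniform law, where
$$\kappa(u,v)=(-1)^{\alpha(u)+\alpha'(v)+\langle y,y'\rangle}$$
for some functions $\alpha,\alpha'$. Each of these contains a bit $x_b$ as a summand. Hence $\kappa$ has mean zero in each argument, and both marginals are uniform.

The operator with kernel $\kappa$ has norm at most 1 from $L^1$ to $L^\infty$. By orthogonality of the characters of $\mathbb F_2^s$, it has norm at most $2^{-s/2}$ on $L^2$. By Riesz–Thorin interpolation, its norm from $L^p$ to $L^{p/(p-1)}$ is at most $2^{-s\varepsilon/p}$. This is at most $\varepsilon$ for $s\ge s_\varepsilon$. Therefore
$$\mathbb E[f(U)g(V)]\le\mathbb Ef\,\mathbb Eg+\varepsilon\,\|f-\mathbb Ef\|_p\,\|g-\mathbb Eg\|_p.$$
For $1<p\le2$ we have $(\mathbb Ef)^2+(p-1)\|f-\mathbb Ef\|_p^2\le\|f\|_p^2$ [21]. The Cauchy–Schwarz inequality now gives (11).

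Let $\mu'$ be the law of $(U,V)$ in (11), and let $\nu'$ be its law under $\nu$ when $Y$ is fixed as well. Take $f=(d\nu'_U/d\mu'_U)^{1/p}$ and $g=(d\nu'_V/d\mu'_V)^{1/p}$. By Jensen's inequality and (11),
$$\tfrac1p\big(\mathrm{KL}(\nu'_U\|\mu'_U)+\mathrm{KL}(\nu'_V\|\mu'_V)\big)-\mathrm{KL}(\nu'\|\mu')\le\log\mathbb E_{\mu'}[fg]\le0.$$
Average over the fixed values, write $C=A\cap D$, and omit $Y$ from the notation. We get
$$d_s(A\mid C)+d_s(D\mid C)\le(1+\varepsilon)\,d_s(A\cup D\mid C).$$
The lemma follows, because $d_s(A\cup D\mid C)$ equals both $d_s(D\mid C)+d_s(A\mid D)$ and $d_s(A\mid C)+d_s(D\mid A)$. □

### Nominal attributes (Theorem 3.3)

Let $(\Sigma,\mathcal N)$ have a strong cycle. Since the quantizers are arbitrary, attributes may take values in any standard Borel space, coded as reals. Call $(a,b)$ a **twisted pair** if $a\notin b^+$, $b\notin a^+$, and one set $M\supseteq a^-\cup b^-$ is a witness for both $(a,b)$ and $(b,a)$.

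**Case 1: there is a twisted pair.** Let $U$ be a family of independent uniform bits indexed by the free group on two generators. Let $\theta_1,\theta_2$ be the shifts by the generators and $\theta_0$ the identity. Let $K,K'$ be independent uniform elements of $\mathbb Z_3$, and put $V=\theta_{K+K'}U$. Attribute $c$ holds

- $K$ if $c\notin a^+$, and $K'$ if $c\notin b^+$;
- if $c\notin M$, also $V$ when $c\in b^+$, and $U$ otherwise.

Then $X_a=(K',U)$ and $X_b=(K,V)$, and all attributes of $M\supseteq\mathcal N$ have finite range.

Every rule $T\to c$ holds. Since $a^+$ and $b^+$ are closed, $T$ holds each of $K,K'$ that $c$ holds. If $c\notin M$, then $T$ holds $U$ or $V$. It holds the same one as $c$ if $T\subseteq a^+$ or $T\subseteq b^+$, because $a^+\cap b^+\subseteq M$. Otherwise it holds $K$ and $K'$, and can convert between $U$ and $V$.

Suppose that $\operatorname{ret}\to1$ along a converging sequence. For a finite partition $\mathcal A$ of the range of $U$, consider the function of two independent copies of $U$ given by
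$$f_{\mathcal A}=\sum_{E\in\mathcal A}\Pr(E)^{-1/2}\,1_{E\times E},$$
where null cells are omitted. It has $L^2$ norm 1. If a partial matching between the cells of $\mathcal A$ and $\mathcal B$ has total overlap $\gamma$, then the Cauchy–Schwarz inequality gives
$$\langle f_{\mathcal A},f_{\mathcal B}\rangle\ge\sum_{\text{matched }E,E'}\frac{\Pr(E\cap E')^2}{\sqrt{\Pr(E)\Pr(E')}}\ge\gamma^2.$$

Let $f_j$ and $g_i$ be these functions for the partitions $q_a(j,\cdot)$ and $q_b(i,\cdot)$. Given $K=i$ and $K'=j$, the labels of $M$ are constant. The retained rows thus match the labels of $a$ and $b$ one to one, with overlap $1-o(1)$. Writing $\Theta_l$ for composition with $\theta_l\times\theta_l$, we get $\|f_j-\Theta_{i+j}g_i\|_2\to0$ for all $i,j$.

Summing over the pairs with $i+j=l$ shows that $f=f_0+f_1+f_2$ is within $o(1)$ of $\Theta_l(g_0+g_1+g_2)$ for $l=0,1,2$. Hence $\|f-\Theta_lf\|_2\to0$ for $l=1,2$. Also $\|f\|_2\ge1$. Its mean tends to 0, because $\mathbb Ef_{\mathcal A}=\sum_E\Pr(E)^{3/2}$ and convergence makes the largest cell probability vanish. But the Bernoulli shift of a nonamenable group has no sequence of almost invariant unit vectors of mean zero [15]. This is a contradiction.

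**Case 2: there is no twisted pair.** We reduce to a larger schema without nominal attributes. Let $a_1,\dots,a_k$ be a strong cycle with witnesses $M_i\supseteq a_{i+1}^-$, extended periodically. Write $\overline S=(S\cup\mathcal N)^+$ and
$$B_i=\{c\in\overline{a_i} : a_i\notin c^+\}.$$

*Step 1: $B_i$ is closed.* Let $M\supseteq M_{i-1}$ be maximal among the closed sets that omit $a_i$. Suppose that $B_i\not\subseteq M$, and choose $c\in B_i\setminus M$ with $|c^+|$ least. Then $c^-\subseteq M$, and $c\notin a_i^+$ because $a_i^-\subseteq M$. Moreover $c\in(M\cup a_i)^+$, and $a_i\in(M\cup c)^+$ by maximality. So $(a_i,c)$ is twisted, which is excluded. Hence $B_i=\overline{a_i}\cap M$, which is closed and contains $\mathcal N$.

*Step 2: propagating closed sets.* For closed $C\supseteq\mathcal N$, let $\pi_j(C)=\overline{C\cap a_j^+}$. This map is monotone, $\pi_j(C)\subseteq C$, and $\pi_j(C)\cap a_j^+=C\cap a_j^+$. Since no member of $a_{j+1}^+$ determines $a_j$, and since $a_j^-\subseteq M_{j-1}$,
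$$\pi_{j+1}(\overline{a_j})=\pi_{j+1}(B_j),\qquad\pi_j(C)\subseteq M_{j-1}\ \text{ if }a_j\notin C. \tag{12}$$

Let $C^*$ be the largest common fixed point of the $\pi_j$, which exists by monotonicity. We have $C^*\subseteq\overline{a_j}$, so (12) gives first $C^*\subseteq B_j$ and then $C^*\subseteq M_{j-1}$, for all $j$.

Apply the maps $\pi_j$ in cyclic order, in either direction, to a closed superset of $C^*$. Each round of $k$ steps removes an element until $C^*$ is reached. This takes at most $h=k|\mathcal I|$ steps.

*Step 3: the larger schema.* Arrange $n=4h$ **contexts** $j\in\mathbb Z_n$ in a ring. For an attribute $c$, join contexts $j-1$ and $j$ if $c\in a_j^+$, and let $\tau_c(j)$ be the component of $j$. It is either the whole ring or an arc of at most $k$ contexts.

The attributes of the new schema $\tilde\Sigma$ are the **copies** $c_j=(c,\tau_c(j))$ with $c\notin C^*$. For each context $j$ and each rule $T\to c$ with $c\notin C^*$, it has the rule $\{b_j:b\in T\setminus C^*\}\to c_j$. It has no nominal attributes.

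The closed sets of $\tilde\Sigma$ correspond to families of closed sets $C_j\supseteq C^*$ with $C_{j-1}\cap a_j^+=C_j\cap a_j^+$ for all $j$. Given closed sets $C,C'\supseteq C^*$ that agree on $a_i^+$, let $[C,C']_i$ be the least such family with $C_{i-1}=C$ and $C_i=C'$. It is obtained by setting $C_j=\pi_j(C_{j-1})$ for $h$ steps forward, $C_{j-1}=\pi_j(C_j)$ for $h$ steps backward, and $C^*$ elsewhere. Define
$$A_i=[\overline{a_i},\overline{a_i}]_i,\qquad\tilde M_i=[M_i,B_{i+1}]_{i+1}.$$
The latter is well defined, because both of its sets meet $a_{i+1}^+$ in $a_{i+1}^-$.

The set $A_i$ is the closure of the copy of $a_i$ in context $i$. Hence it lies in the closure of $\tilde M_i\cup A_{i+1}$. We also have $A_i\cap\tilde M_i\subseteq\tilde M_{i-1}$, by checking the contexts in which $A_i$ exceeds $C^*$:

- In context $i$, we have $\overline{a_i}\cap M_i\subseteq B_i$.
- In the earlier contexts, $\tilde M_i$ lies in $\tilde M_{i-1}$, by the second part of (12).
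- In the later contexts, $A_i$ equals $\tilde M_{i-1}$, by the first part of (12).

*Step 4: $\tilde\Sigma$ has a strong cycle.* The set $E_i=A_i\setminus\tilde M_{i-1}$ contains a copy of $a_i$, so it is nonempty. Let $x\in E_i$. By Step 3, $x$ is not in $\tilde M_i$ but is in the closure of $\tilde M_i\cup E_{i+1}$.

If $x\in A_{i+1}$, then $x\in E_{i+1}$. Otherwise, add the members of $E_{i+1}$ to $\tilde M_i$ in order of increasing closure size, and let $y$ be the first that brings $x$ into the closure. The closure just before this step is a witness for $(x,y)$ and contains $y^-$. Also $x\notin y^+$, because $y^+\subseteq A_{i+1}$. So $x$ relies strongly on $y\in E_{i+1}$.

We obtain an infinite walk that at each step stays put or follows a strong reliance. It cannot stay put for $n$ steps, because no copy lies in every $A_i$. Since there are finitely many copies, $\tilde\Sigma$ has a strong cycle.

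*Step 5: the distribution.* Let $\tilde X$ have the distribution of Sec. 4.1 for $\tilde\Sigma$, and let $J$ be an independent uniform context. Set $X_c=\tau_c(J)$ for $c\in C^*$, and $X_c=(\tau_c(J),\tilde X_{c_J})$ otherwise. Nominal attributes have finite range, since $\mathcal N\subseteq C^*$.

Consider a rule $T\to c$. As $n\ge2k$, the set $\bigcap_{b\in T}\tau_b(J)$ is connected by edges $\{j-1,j\}$ with $T\subseteq a_j^+$, and hence with $c\in a_j^+$. So $X_T$ determines $\tau_c(J)$. For $c\notin C^*$, the rule of $\tilde\Sigma$ from any context in this set then determines $\tilde X_{c_J}$. Thus $X$ obeys $(\Sigma,\mathcal N)$.

A converging sequence $Q$ for $X$ induces a converging sequence $\tilde Q$ for $\tilde X$, by $\tilde q_{c_j}=q_c(\tau_c(j),\cdot)$. Keep a label tuple of $\tilde Q$ if the rows it produces in all $n$ contexts are retained for $Q$. The kept tuples are consistent for $\tilde\Sigma$, so
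$$\operatorname{ret}(\tilde Q)\ge1-n\,(1-\operatorname{ret}(Q)).$$
By the case $\mathcal N=\emptyset$, the left side tends to 0. Hence $\limsup\operatorname{ret}(Q)\le1-1/n$. □
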